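# A Jackson Theorem for Deep Networks and the Computational Price of Depth in Functional Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a polynomial-time method can learn a bounded regression on a curve when the sufficient reduction is a deep network. The networks have fixed depth $L$, arbitrary width, bounded weights and unknown Hölder activations whose exponents have product $\lambda$. The data are $n$ curves of unknown law, each with $N$ noisy measurements. We first prove a dimension-free Jackson theorem: on the unit ball, such a network is within $O(m^{-\lambda})$ of a polynomial of degree $m$, up to one factor $\log m$ per Lipschitz layer. For Lipschitz networks, layerwise substitution gives only $m^{-1/L}$. For curves of mean-square smoothness $\alpha>1$, we obtain a polynomial-time estimator with squared error $(\log n)^{-2\lambda(\alpha+1)}+N^{-\lambda}$ at every depth, up to powers of $\log\log n$. If a standard lattice problem needs exponential quantum time, the exponent is optimal among polynomial-time estimators, although unrestricted estimators attain $n^{-c}+N^{-\lambda}$. For curves with exponentially decaying coefficients, depth changes the answer. Apart from the term $N^{-\lambda}$, the optimal polynomial-time rate is $\exp\{-\Theta(\sqrt{\log n\log\log n})\}$ for $L=1$, under the same hypothesis, and $\exp\{-\Theta(\sqrt{\log n})\}$ for $L\ge2$, under a noisy XOR hypothesis.

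**Keywords:** Sufficient dimension reduction, functional data, neural network, polynomial approximation, commutator estimate, computational lower bound.

## 1 Introduction

Nonlinear sufficient dimension reduction (SDR) for a random curve $X$ and a response $Y$ looks for a map $f$ into $\mathbb R^d$ such that
$$Y\perp\!\!\!\perp X\mid f(X).\tag{1}$$
The hope is that the regression can then be learned at a finite-dimensional rate and at a reasonable computational cost, from a few noisy measurements of each curve.

For linear $f$, Chen, Hall and Müller (2011) obtained polynomial rates. Li and Song (2017) developed the nonlinear theory with kernels, and Chen et al. (2024) introduced networks trained by the generalized martingale difference divergence (GMDD). Chen, Fan and Yu (2026) combined such networks with encoders for discretely observed curves. For a general $\lambda$-Hölder reduction, their rates are about $(\log n)^{-2\alpha\lambda}$ for curves of smoothness $\alpha$, and $\exp(-c\sqrt{\log n})$ under exponential decay. Logarithmic rates are expected without further structure (Meister, 2016). They suggest structural assumptions as a route to polynomial rates and propose response-informed encoders as future work.

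The structural assumption most natural for their method is that the reduction is itself a network with bounded weights. Polynomial rates are then statistically possible. We ask what an efficient algorithm, with any encoder, can achieve.

The obstacle is depth. Distribution-free guarantees for networks replace each activation by a polynomial (Shalev-Shwartz et al., 2011; Zhang et al., 2016; Goel et al., 2017). Degrees multiply across layers, so accuracy $\epsilon$ at depth $L$ costs degree $\epsilon^{-L}$ for Lipschitz activations. Our main approximation result shows that degree $\epsilon^{-1}\log^L(1/\epsilon)$ suffices, whatever the width and input dimension. The proof turns a dual certificate into a matrix that almost commutes with linear forms, and follows that property through the network.

This result, a second estimator for depth one, and three reductions give the following squared-error rates. The term $N^{-\lambda}$ is to be added to each entry.

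| Decay of the curves | Unrestricted time | Polynomial time, $L=1$ | Polynomial time, $L\ge2$ |
|---|---|---|---|
| $r^{-\alpha}$, $\alpha>1$ | $O(n^{-c})$ | $(\log n)^{-2\lambda(\alpha+1)}$ | $(\log n)^{-2\lambda(\alpha+1)}$ |
| $e^{-br}$ | $O(n^{-c})$ | $e^{-\Theta(\sqrt{\log n\log\log n})}$ | $e^{-\Theta(\sqrt{\log n})}$ |

The upper bounds are unconditional. The polynomial-time upper bounds in the first row carry a factor $(\log\log n)^2$ for each layer whose Hölder exponent equals one. The lower bounds hold for infinitely many $n$. They assume exponential quantum hardness of a lattice problem, except for the last entry, which assumes hardness of noisy XOR.

For a known Gaussian law and complete curves, Liu (2026) showed that $(\log n)^{-2(\alpha+1)}$ is the minimax rate over all bounded Lipschitz functionals. That argument uses an orthogonal expansion for the known product law. Our upper bounds use only second moments of the curves.

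Section 2 defines the model and Section 3 gives the approximation theorem. Section 4 bounds the risk of the estimators, Section 5 states the lower bounds, and Section 6 concludes. All proofs are in the Supplement.

We write $\|\cdot\|$ for the Euclidean, $L_2([0,1])$ or operator norm, as appropriate. Constants $c,C>0$, including those hidden in $\lesssim$, depend only on fixed model parameters and may change between occurrences.

## 2 Functional nonlinear SDR with deep reductions

Let $e_1=1$ and $e_j(t)=\sqrt2\cos\{(j-1)\pi t\}$ for $j\ge2$. Let $\Pi_r$ be the projection onto the span of $e_1,\dots,e_r$, which we identify with $\mathbb R^r$. A curve is observed through
$$O=\{(t_i,X(t_i)+\sigma\varepsilon_i)\}_{i=1}^N .$$
The $t_i$ are uniform on $[0,1]$, the $\varepsilon_i$ are standard normal, and all are independent of each other and of $(X,Y)$. The noise level $\sigma>0$ is fixed, and $N=N_n\le n$ is computable in time polynomial in $n$. The sample consists of $n$ independent copies of $(O,Y)$.

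**Assumption 1.** $\sup_tEX(t)^2\le1$ and $E\|X-\Pi_rX\|^2\le a_r^2$ for all $r\ge0$, where either

- (P) $a_r=(r+1)^{-\alpha}$ with $\alpha>1$, or
- (E) $a_r=e^{-br}$ with $b>0$.

**Definition 1.** Fix integers $d,L\ge1$ and exponents $\lambda_1,\dots,\lambda_L\in(0,1]$. Let $\mathcal H_l$ be the set of $g:\mathbb R^d\to[-1,1]$ with $|g(y)-g(y')|\le\|y-y'\|_\infty^{\lambda_l}$. Define
$$\mathcal N_0=\{\langle\beta,\cdot\rangle:\|\beta\|\le1\},\qquad \mathcal N_l=\operatorname{conv}\{g(f_1,\dots,f_d):g\in\mathcal H_l,\ f_i\in\mathcal N_{l-1}\}.$$
Put $\lambda=\lambda_1\cdots\lambda_L$, and let $J$ be the number of $l$ with $\lambda_l=1$.

**Assumption 2.** $|Y|\le1$, and $\mu(x)=E(Y\mid X=x)$ belongs to $\mathcal N_L$.

If (1) holds with components of $f$ in $\mathcal N_{L-1}$ and a link in $\mathcal H_L$, then $\mu\in\mathcal N_L$. A response in a metric space enters through any fixed bounded real transform. The class $\mathcal N_1$ contains functional multiple-index and projection pursuit models.

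On the unit ball, $\mathcal N_L$ with $\lambda=1$ also contains every bias-free ReLU network with $L$ hidden layers whose weight matrices have Hilbert–Schmidt norm at most one. To see this, divide each unit by the norm of its incoming weights. By Cauchy–Schwarz, every unit-norm combination of a layer then has coefficients of $\ell_1$ norm at most one.

The risk of an estimator is
$$\mathcal R_n(\hat\mu)=\sup E\{\hat\mu(O)-\mu(X)\}^2,$$
where $(X,O)$ is a new subject and the supremum is over all laws satisfying Assumptions 1 and 2. For $Y\in\{\pm1\}$, $\mu(X)$ generates the central $\sigma$-field, and $\mathrm{GMDD}(U\mid Y)$ is proportional to $\operatorname{cov}(U,Y)^2$. The GMDD deficit of a unit-variance feature $U=U(O)$ is then proportional to $\min_{c_0,c_1}E\{\mu(X)-c_0-c_1U\}^2$, which is our loss after affine recalibration.

An estimator runs in *polynomial time* if training and one prediction take at most $n^\kappa$ steps of a classical randomized algorithm, for some fixed $\kappa$ and all large $n$. As usual, real numbers are read, computed and sampled to polynomially many digits.

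## 3 Approximation results

Split the coordinates of $\mathbb R^r$ into blocks $B_1,B_2,\dots$, and give each variable in $B_h$ degree $h$. Let $\mathcal P_m$ be the polynomials of degree at most $m$ in this sense. With a single block, this is the ordinary degree.

**Theorem 1.** Let $v^0\in\mathbb R^r$, let $K=\{v:\|(v-v^0)_{B_h}\|\le\rho_h\text{ for all }h\}$, and let $\rho=\sum_hh\rho_h>0$. For every $f\in\mathcal N_L$ and $m\ge1$,
$$\inf_{p\in\mathcal P_m}\sup_K|f-p|\le C(\rho/m)^\lambda\log^J(e+m/\rho).$$
The constant depends only on $d,L,\lambda_1,\dots,\lambda_L$.

The exponent cannot be improved. By (6) below, $\mathcal N_L$ contains $cm^{-\lambda}\cos(\pi mv_1)$, whose best approximation of degree $m$ on $[-1,1]$ is zero by alternation.

The proof joins two ideas from other areas. Belovs (2024) converted measures with matching moments into adversary matrices for quantum query complexity. Aleksandrov and Peller (2010) and Nazarov and Peller (2014) showed that Hölder functions preserve approximate commutation; we give a short proof of the version we need. The Lipschitz case also parallels the nearly $1/\epsilon$ cost of quantum estimation of nested expectations (Blanchet et al., 2025).

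Theorem 1 has a consequence for vector predictors that needs no smoothness assumption.

**Corollary 1.** Let $X$ be fully observed, with an arbitrary law on the unit ball of $\mathbb R^p$. Let Assumption 2 hold with $\lambda=1$. For $0<\epsilon<1/2$, mean squared error $\epsilon^2$ is attainable with time and sample size
$$\mathrm{poly}(p)\exp\{C\epsilon^{-1}\log^{L+1}(1/\epsilon)\}.$$

Layerwise substitution, as in Goel et al. (2017), puts $\epsilon^{-L}$ in this exponent. Their guarantee also covers misspecified models.

## 4 Generalization analysis

All our estimators use the response-blind encoder $V\in\mathbb R^r$ with coordinates
$$V_j=\frac1N\sum_{i=1}^N\{X(t_i)+\sigma\varepsilon_i\}e_j(t_i).$$
We begin with the benchmark when computation is unrestricted.

**Proposition 1.** Under Assumptions 1 and 2, some estimator satisfies $\mathcal R_n\lesssim n^{-c}+N^{-\lambda}$.

### 4.1 Polynomial decay

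Take $m$ of order $\log n$. We partition the encoded curves into $e^{O(m)}$ cells, whose typical radius without noise is $m^{-\alpha}$. In each cell we fit an element of $\mathcal P_m$ by least squares. Theorem 1 gains a further factor $1/m$ in resolution, and the block degrees keep the number of coefficients at $e^{O(m)}$.

**Theorem 2.** Under Assumptions 1(P) and 2, a polynomial-time estimator satisfies
$$\mathcal R_n\lesssim(\log n)^{-2\lambda(\alpha+1)}(\log\log n)^{2J}+N^{-\lambda}.$$
It depends on $\alpha$, but not on $d$, $L$ or the Hölder exponents.

In particular, $(\log n)^{2\alpha+2}$ measurements per curve suffice for this rate.

### 4.2 Exponential decay

**Theorem 3.** Let Assumptions 1(E) and 2 hold.

(i) For every $L$, a polynomial-time estimator satisfies $\mathcal R_n\lesssim\exp(-c\sqrt{\log n})+N^{-\lambda}$.

(ii) For $L=1$, a polynomial-time estimator satisfies $\mathcal R_n\lesssim\exp(-c\sqrt{\log n\log\log n})+N^{-\lambda}$.

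Part (i) is attained by a histogram, and its first term has the form obtained by Chen, Fan and Yu (2026). The estimator in (ii) pairs subjects whose encodings agree on a block of coordinates, subtracts the encodings, multiplies the residuals, and repeats. The pairing comes from the parity algorithm of Blum, Kalai and Wasserman (2003). Kalai, Mansour and Verbin (2008) combined it with boosting for arbitrary input laws. We adapt that scheme to squared loss and sums of characters.

## 5 Computational lower bounds

For a lattice $\Lambda\subset\mathbb R^m$, let $\mathfrak s_i(\Lambda)$ be its $i$th successive minimum.

**Assumption 3.** There are $\delta,C_0>0$ such that no quantum algorithm does the following for all large $m$, in time $2^{\delta m}$ and with probability $2/3$. Given any integer basis of a lattice $\Lambda\subset\mathbb R^m$ with entries of at most $m^{C_0}$ bits, it finds $m$ linearly independent lattice vectors of length at most $m^3\mathfrak s_m(\Lambda)$.

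This is exponential hardness of the shortest independent vectors problem, the worst-case problem behind learning with errors (Regev, 2009).

**Assumption 4.** Let $M=2^k$, and let $s\in\{0,1\}^M$ be uniform and unknown. A sample consists of independent uniform indices $i_1,\dots,i_k\le M$ and the bit $s_{i_1}+\dots+s_{i_k}\bmod2$, flipped with probability $1/4$. There is $\delta>0$ such that no algorithm running in time $M^{\delta k}$ distinguishes such samples from samples with independent uniform bits, with advantage $1/2$, for all large $k$.

This is a distinguishing form, at logarithmic arity, of the random XOR hypotheses of Alekhnovich (2003) and Daniely (2016).

**Theorem 4.** Let $\hat\mu$ run in time $n^\kappa$. Each bound below holds for infinitely many $n$, even for $Y\in\{\pm1\}$. The constants may depend on $\kappa$ and on the hardness assumption.

(i) Under (P) and Assumption 3, $\mathcal R_n(\hat\mu)\ge c(\log n)^{-2\lambda(\alpha+1)}$ for every $L$. This holds even when $X$ is one fixed, known Gaussian process.

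(ii) Under (E) and Assumption 3, $\mathcal R_n(\hat\mu)\ge\exp(-C\sqrt{\log n\log\log n})$ for every $L$.

(iii) Under (E) and Assumption 4, $\mathcal R_n(\hat\mu)\ge\exp(-C\sqrt{\log n})$ for $L\ge2$.

In each hard model, (1) holds with a single sufficient predictor. It is linear in (i) and (ii), and additive in (iii). The theorem covers all encoders, including response-informed ones.

Part (i) uses the periodic neurons of Song, Zadik and Bruna (2021) and the reduction of Bruna et al. (2021). Their mechanism is not new here, but we need it for exponentially many samples and so give the argument in full. The digit packing in (ii) is related to the modulus–dimension exchange of Brakerski et al. (2013).

Two further bounds are unconditional. A *statistical query estimator* (Kearns, 1998) sees the training law only through at most $n^\kappa$ adaptively chosen expectations of $[-1,1]$-valued functions of $(O,Y)$. Each is reported with an adversarial error of at most $n^{-\kappa}$.

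**Proposition 2.** (i) Every estimator has $\mathcal R_n\ge cN^{-\lambda}$.

(ii) Under (E), for every $L$ and all large $n$, every statistical query estimator has $\mathcal R_n\ge\exp(-C\sqrt{\log n})$, where $C$ may depend on $\kappa$.

Thus the estimator in Theorem 3(ii) outperforms every statistical query method when $N$ is at least a power of $n$.

## 6 Conclusion

The polynomial degree needed to approximate a network with bounded weights is governed by its overall Hölder exponent. At fixed depth, the layers cost only logarithmic factors. Under the stated hardness assumptions, this determines the polynomial-time exponent for deep functional SDR with polynomially decaying coefficients, and network structure does not yield polynomial rates in polynomial time. Under exponential decay, linear reductions admit an acceleration that is lost with one more layer. It remains open whether the logarithms in Theorem 1 are necessary for deep Lipschitz networks.

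# Supplement

## A Proof of Theorem 1

Let $\psi_+,\psi_-$ be finitely supported probability measures, and let $\Gamma:L_2(\psi_-)\to L_2(\psi_+)$ be linear. Functions act by multiplication, so $[f,\Gamma]=f\Gamma-\Gamma f$ has entries $\{f(x)-f(y)\}\Gamma(x,y)$.

**Lemma 1.** Suppose $\|\Gamma\|\le1$, and let $f=(f_1,\dots,f_d)$ be real with $\|[f_i,\Gamma]\|\le\delta$ for all $i$. For $g\in\mathcal H_l$, the norm $\|[g(f),\Gamma]\|$ is at most $C\delta^{\lambda_l}$ if $\lambda_l<1$, and at most $C\delta\log(e+1/\delta)$ if $\lambda_l=1$.

*Proof.* We first show that a bounded function $G$ with Fourier transform supported in $[-1,1]^d$ satisfies
$$\|[G(f),\Gamma]\|\le C\|G\|_\infty\delta.\tag{2}$$
Fix a Schwartz function $k$ with $\int k=1$ and with $\hat k(y)=\int k(t)e^{\mathrm i\langle t,y\rangle}dt$ supported in $[-1,1]^d$. For integrable $k'$ and an operator $S$, put
$$k'\star S=\int k'(t)\,e^{\mathrm i\langle t,f\rangle}Se^{-\mathrm i\langle t,f\rangle}dt .$$
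This multiplies the entries of $S$ by $\hat k'(f(x)-f(y))$, and $\|k'\star S\|\le\|k'\|_1\|S\|$.

Differentiating along the segment from $0$ to $t$ gives $\|e^{\mathrm i\langle t,f\rangle}\Gamma e^{-\mathrm i\langle t,f\rangle}-\Gamma\|\le\|t\|_1\delta$. Hence $\|\Gamma-k\star\Gamma\|\le C\delta$, and this difference contributes at most $2C\|G\|_\infty\delta$ to (2).

For the remaining part, $G$ is entire, so $[G(f),k\star\Gamma]$ has entries
$$\sum_{\nu\ne0}\{f(x)-f(y)\}^\nu\,\hat k(f(x)-f(y))\,\Gamma(x,y)\,\frac{\partial^\nu G(f(y))}{\nu!}.$$
Choose $i$ with $\nu_i\ge1$, and let $\nu'$ be $\nu$ with $\nu_i$ lowered by one. Up to a unimodular constant, the $\nu$th term is the operator
$$\{(\partial^{\nu'}k)\star[f_i,\Gamma]\}\,\partial^\nu G(f)/\nu! .$$
Bernstein's inequality gives $\|\partial^{\nu'}k\|_1\le\|k\|_1$ and $\|\partial^\nu G\|_\infty\le\|G\|_\infty$. The sum therefore has norm at most $e^d\|k\|_1\|G\|_\infty\delta$. This proves (2). By scaling, spectrum in $[-2^j,2^j]^d$ costs an extra factor $2^j$.

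The lemma is trivial for $\delta\ge1$. For $\delta<1$, let $g_j$ be the convolution of $g$ with $2^{jd}k(2^j\cdot)$. Then $\|g-g_j\|_\infty\le C2^{-j\lambda_l}$ and $\|g_0\|_\infty\le C$. With $j_0=\lceil\log_2(1/\delta)\rceil$, write
$$g=g_0+\sum_{j=1}^{j_0}(g_j-g_{j-1})+(g-g_{j_0}).$$
Use $\|\Gamma\|\le1$ for the last term and (2) for the others. This gives
$$\|[g(f),\Gamma]\|\le C\delta\sum_{j=0}^{j_0}2^{j(1-\lambda_l)}+C2^{-j_0\lambda_l},$$
which is the claim. ∎

*Proof of Theorem 1.* By induction, $|f(v)-f(v')|\le\|v-v'\|^\lambda$, so a constant polynomial handles degrees below four. It therefore suffices to bound the distance from $f$ to $\mathcal P_{4m}$ for $m\ge1$.

Suppose this distance is positive. By duality for uniform approximation from a finite-dimensional space, it equals $\int f\,d\psi$ for a finitely supported signed measure $\psi$ on $K$ that has total variation one and annihilates $\mathcal P_{4m}$. Write $\psi=(\psi_+-\psi_-)/2$ with probability measures $\psi_\pm$.

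The two measures induce the same semi-inner product on $\mathcal P_{2m}$. Let $H$ be the quotient Hilbert space, with natural isometries $U_\pm:H\to L_2(\psi_\pm)$. Let $P_k$ be the orthogonal projection of $H$ onto the image of $\mathcal P_k$, with $P_k=0$ for $k<0$. Define
$$T=\frac1m\sum_{k=0}^{m-1}P_k,\qquad\Gamma=U_+TU_-^*.$$
Then $\|\Gamma\|\le1$, $\Gamma1=1$ and $\Gamma^*1=1$. Consequently
$$2\int f\,d\psi=\langle1,[f,\Gamma]1\rangle\le\|[f,\Gamma]\|.\tag{3}$$

Let $\|\beta\|\le1$ and $z(v)=\langle\beta_{B_h},(v-v^0)_{B_h}\rangle$, so that $|z|\le\rho_h$ on $K$. We claim that $\|[z,\Gamma]\|\le2h\rho_h/m$. This is immediate for $h>m$.

For $h\le m$, let $Z=U_+^*zU_+$. It is self-adjoint, has norm at most $\rho_h$, and acts on $\mathcal P_{m-1}$ as multiplication by $z$. Thus $zU_\pm T=U_\pm ZT$, and so $[z,\Gamma]=U_+(ZT-TZ)U_-^*$. Multiplication by $z$ raises degree by at most $h$. Hence, for $k<m$,
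$$ZP_k-P_kZ=S_k-S_k^*,\qquad S_k=(I-P_k)ZP_k=(P_{k+h}-P_k)Z(P_k-P_{k-h}).$$
For $k$ in one residue class modulo $h$, the $S_k$ have mutually orthogonal initial spaces and mutually orthogonal ranges. Their sum therefore has norm at most $\rho_h$. There are $h$ classes, which proves the claim.

Constants commute with $\Gamma$. Summing over blocks gives $\|[f_0,\Gamma]\|\le2\rho/m$ for all $f_0\in\mathcal N_0$. Convex combinations preserve any bound on commutator norms. Applying Lemma 1 once per layer yields
$$\|[f,\Gamma]\|\le C(\rho/m)^\lambda\log^J(e+m/\rho),$$
and (3) completes the proof. ∎

## B Least squares estimators

We use two facts repeatedly. First, convexity, Jensen's inequality and induction on the layers show that, for $f\in\mathcal N_L$ and any random elements $V,X$,
$$E\{f(V)-f(X)\}^2\le d^L\Big(\sup_{\|\beta\|\le1}E\langle\beta,V-X\rangle^2\Big)^\lambda.\tag{4}$$
For our encoder, $E(V\mid X)=\Pi_rX$ and $E\langle\beta,V-\Pi_rX\rangle^2\le(1+\sigma^2)/N$. So (4) is $O\{(a_r^2+N^{-1})^\lambda\}$, and $EV_j^2\le E\langle X,e_j\rangle^2+C/N$.

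Second, let $\hat h$ be the least squares fit of $Y$ on $V$ over a linear space $\mathcal F$ of dimension $D$, truncated to $[-1,1]$. Theorem 11.3 of Györfi et al. (2002) bounds its squared error for $E(Y\mid V)$ by $CD\log n/n$ plus eight times the squared approximation error. Since $E(Y\mid V)=E\{\mu(X)\mid V\}$, Pythagoras gives
$$E\{\hat h(V)-\mu(X)\}^2\le CD\frac{\log n}n+8\inf_{F\in\mathcal F}E\{F(V)-\mu(X)\}^2.\tag{5}$$

*Proof of Theorem 2.* Let $m\ge2$ and $r=\lceil m^{1+1/\alpha}\rceil$. Take $B_1=\{1,\dots,m\}$ and $B_h=\{j\le r:2^{h-2}m<j\le2^{h-1}m\}$ for $h\ge2$. Put $w_j=(j/m)^{2\alpha+1}$ on $B_1$ and $w_j=h^6$ on the other blocks $B_h$. Define
$$S(v)^2=m^{-2\alpha}+\sum_{j\le r}w_jv_j^2 .$$
Summing Assumption 1 over dyadic ranges gives $\sum_jw_jE\langle X,e_j\rangle^2\lesssim m^{-2\alpha}$. Also $\sum_jw_j\lesssim r\log^6m\lesssim m^2$, because $\alpha>1$. Hence
$$ES(V)^2/m^2\lesssim m^{-2\alpha-2}+N^{-1}.$$

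Let $R(v)$ be the power of two in $[S(v),2S(v))$. Form $v^0$ by rounding the first $m$ coordinates of $v$ toward zero to multiples of $R/\sqrt m$, and setting the other coordinates to zero. The pair $(R,v^0)$ labels the cell of $v$. Let $\mathcal F$ consist of the functions that belong to $\mathcal P_m$ on each cell with $R\le m$ and vanish elsewhere.

*Dimension.* There are $O(\log m)$ relevant values of $R$. For each, the integer vector $z=\sqrt m\,v^0/R$ satisfies $\sum_{j\le m}w_jz_j^2\le m$. The number of such vectors is at most
$$e^m\prod_{j\le m}\sum_{z\in\mathbb Z}e^{-w_jz^2}\le(3e)^m(m^m/m!)^{\alpha+1/2}\le e^{Cm}.$$
Evaluating the generating function of the monomials at $1/4$ gives
$$\dim\mathcal P_m\le4^m\prod_{h\ge1}(1-4^{-h})^{-2^{h-1}m}\le e^{Cm}.$$
Thus $\dim\mathcal F\le\sqrt n$ for $m=\lfloor c\log n\rfloor$, with $c$ depending only on $\alpha$. The fit takes polynomial time.

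*Approximation.* On a cell, $\|(v-v^0)_{B_h}\|\le Rh^{-3}$ for all $h$, and $R\ge m^{-\alpha}$. Theorem 1 gives $F\in\mathcal F$ with
$$|F(v)-\mu(v)|\lesssim\{S(v)/m\}^\lambda(\log m)^J .$$
This also holds where $R>m$, since $|\mu|\le1$. Jensen's inequality, (4), (5) and $a_r^2\le m^{-2\alpha-2}$ finish the proof. ∎

*Proof of Corollary 1.* Let $r=\lceil C\epsilon^{-2}\rceil$. From $r^2$ separate observations, form the empirical version $\hat\Sigma$ of $\Sigma=EXX^\top$. Let $\Pi$ project onto its leading $\min(r,p)$ eigenvectors. Since $\operatorname{tr}\hat\Sigma\le1$,
$$\sup_{\|\beta\|\le1}E\{\langle\beta,X-\Pi X\rangle^2\mid\Pi\}\le r^{-1}+\|\hat\Sigma-\Sigma\|.$$
The right side has mean at most $2/r$. Apply Theorem 1 with one block and $m=\lceil C\epsilon^{-1}\log^L(1/\epsilon)\rceil$. Then use (4) and (5) with $V=\Pi X$ and $D\le(r+1)^m$. ∎

*Proof of Proposition 1.* We claim that for $0<\delta<1$, $\mathcal N_l$ has a finite subset of log-cardinality $O(\delta^{-C})$ that is a $\delta$-net in $L_2(P_X)$ for every admissible law $P_X$.

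For $l=0$, take a $\delta/2$-net of the unit ball of $\mathbb R^r$, where $a_r\le\delta/2$. For the induction step, random sampling shows that a convex combination is within $\delta/3$ of an average of $\lceil9/\delta^2\rceil$ of its terms. In each term, replace the $f_i$ by net elements of accuracy $(\delta/3d)^{1/\lambda_l}$. Replace $g$ by an element of a uniform $\delta/6$-net of $\mathcal H_l$ on $[-C/\delta,C/\delta]^d$. By Chebyshev's inequality, arguments outside this cube contribute at most $\delta/6$ when $C$ is large. Each step keeps the log-cardinality polynomial in $1/\delta$, which proves the claim.

Now encode with $r=\lceil\sqrt n\rceil$ and minimize the empirical squared error over the net of $\mathcal N_L$. Hoeffding's inequality and (4) bound the risk by $C\{\delta^2+N^{-\lambda}+(\delta^{-C}/n)^{1/2}\}$. Take $\delta$ to be a small negative power of $n$. ∎

*Proof of Theorem 3(i).* Let $r=\lceil k/b\rceil$. Partition $[-e^k,e^k]^r$ into $e^{O(k^2)}$ cubes of diameter at most $e^{-k}$. We have $P(\|V\|>e^k)\lesssim re^{-2k}$. Apply (4) and (5) to piecewise constant functions, with $k=\lfloor c\sqrt{\log n}\rfloor$. ∎

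## C Proof of Theorem 3(ii)

**Lemma 2.** Let $(A,Y)$ have any law on $\mathbb Z_q^r\times[-1,1]$. Let $t\ge1$ be an integer, $B\ge1$, $0<\epsilon<1/2$ and $D=q^{\lceil r/t\rceil}$. With time and sample size $\{D(4B/\epsilon)^{2^t}\}^{C}$, one can compute $\hat h$ such that
$$E\{Y-\hat h(A)\}^2\le E\{Y-F(A)\}^2+10\epsilon$$
for every $F=\operatorname{Re}\sum_\chi c_\chi\chi$, where the $\chi$ are characters and $\sum|c_\chi|\le B$.

*Proof.* *Pairing.* Fix $h:\mathbb Z_q^r\to[-1,1]$. Put
$$R=\{Y-h(A)\}/2,\qquad\gamma=\max_\chi|ER\chi(A)|,\qquad\Phi(x)=(x/4)^{2^t}.$$
Let $G_j$ be the subgroup on which the first $\min(r,j\lceil r/t\rceil)$ coordinates vanish, so that $G_t=\{0\}$. We define laws $P_j$ on $G_j\times[-1,1]$, starting with the law $P_0$ of $(A,R)$.

Let $\tilde P_j$ be the equal mixture of $P_j$ and the law of a uniform element of $G_j$ with label zero. Each coset of $G_{j+1}$ in $G_j$ then has probability at least $1/(2D)$. Draw $(A,R)$ from $\tilde P_j$, and draw $(A',R')$ from $\tilde P_j$ conditioned on the coset of $A$. Let $P_{j+1}$ be the law of $(A-A',RR')$.

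Given the coset, the two draws are independent and identically distributed. Hence
$$E_{P_{j+1}}R\chi(A)=E\big|E_{\tilde P_j}\{R\chi(A)\mid\text{coset}\}\big|^2\ge\tfrac14|E_{P_j}R\chi(A)|^2 .$$
Iterating gives $E_{P_t}R\ge\Phi(\gamma)$.

For each $j<t$, independently build a table with one conditional draw from $\tilde P_j$ for each coset. Given $a_0=a$, read the entry $(a_j',R_j')$ for the coset of $a_j$, and put $a_{j+1}=a_j-a_j'$. Define $u(a)=R_0'\cdots R_{t-1}'$. Starting from $(A,R)\sim P_0$, this reproduces the construction of $P_t$ on the event that the first draw is never replaced by a zero-label point. That event has probability $2^{-t}$, and off it the label is zero. Averaging also over the tables,
$$ERu(A)=2^tE_{P_t}R\ge\Phi(\gamma).$$

*Boosting.* Let $\eta=\Phi(\epsilon/B)$ and $\tau=\eta/\epsilon\le1$. Replace $h$ by $h+\eta(u-\tau h)$, truncated to $[-1,1]$. Let
$$\Delta(h)=E\{Y-h(A)\}^2-E\{Y-F(A)\}^2 .$$
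Convexity gives $\Delta(h)\le4\{B\gamma-ERh(A)\}$. Since $\Phi(x)/x$ increases, $\Phi(\gamma)\ge\tau(B\gamma-\epsilon)$. Therefore
$$ER\{u(A)-\tau h(A)\}\ge\tau\{\Delta(h)/4-\epsilon\}.$$
Truncation does not increase the loss, so expanding the square shows that the new expected value of $\Delta$ is at most
$$(1-\eta\tau)\Delta(h)+4\eta\tau\epsilon+4\eta^2=(1-\eta\tau)\Delta(h)+8\eta\tau\epsilon .$$
Start from $h=0$ and run $I=\lceil\eta^{-2}\rceil$ rounds, with fresh tables in each. Then $E\Delta\le e^{-1/\epsilon}+8\epsilon\le9\epsilon$.

*Sampling.* From $5S$ independent draws of $\tilde P_j$, match each of the first $S$ with the next unused draw in its coset among the other $4S$. With an infinite second list, this would give $S$ independent draws from $P_{j+1}$. By Chernoff's bound, the finite list runs out with probability at most $2De^{-S/(6D)}$. Likewise, $S$ draws from $\tilde P_j$ fail to fill a table with probability at most $De^{-S/(2D)}$.

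Using separate observations for each table, one round needs at most $5^tS$ observations and fails with probability at most $3t^2De^{-S/(6D)}$. Take $S=\lceil6D\log(3t^2DI/\epsilon)\rceil$, and output zero upon failure. This adds at most $\epsilon$ to the loss. A prediction is computed by replaying the $I$ updates from the stored tables. ∎

*Proof of Theorem 3(ii).* Let $r=\lceil k/b\rceil$. Replace $V$ by zero if $\|V\|>e^k$, which happens with probability $O(re^{-2k})$.

Multiply each link by a Lipschitz cutoff equal to one on $[-e^k,e^k]^d$, and extend it with period $8e^k$. Apply the classical trigonometric Jackson theorem with degree $\lceil e^{2k}\rceil$. It follows that on $\{\|v\|\le e^k\}$, $\mu$ is within $Ce^{-\lambda k}$ of
$$\operatorname{Re}\sum_wc_we^{\mathrm i\langle w,v\rangle},\qquad\sum_w|c_w|\le B=e^{Ck},\quad\|w\|\le e^{Ck}.$$

Let $Q=2^{C'k}$ and $q=Q^2$, with $C'$ a large integer. Put $A=\lfloor QV\rfloor\bmod q$ and $s_w=\lfloor Qw/(2\pi)\rfloor$, coordinatewise. Then
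$$|e^{2\pi\mathrm i\langle s_w,A\rangle/q}-e^{\mathrm i\langle w,V\rangle}|\lesssim\sqrt r\,(\|w\|+\|V\|+1)/Q\le e^{-k}/B .$$
With (4), this gives a function $F$ as in Lemma 2 with $E\{F(A)-\mu(X)\}^2\lesssim e^{-ck}+N^{-\lambda}$.

Apply the lemma with $\epsilon=e^{-k}$ and $t=\lceil\frac12\log_2k\rceil$. The logarithm of its cost is $O(k^2/\log k+k^{3/2})$. So $n$ observations and polynomial time suffice for $k=\lfloor c\sqrt{\log n\log\log n}\rfloor$. Subtracting $E\{Y-\mu(X)\}^2$ from both sides of the lemma's inequality proves the theorem. ∎

## D Lower bounds

Throughout, $Y\in\{\pm1\}$ and estimators are truncated to $[-1,1]$.

If $G:\mathbb R\to[-1,1]$ is $W$-Lipschitz with $W\ge1$, then $y\mapsto\frac12W^{-\lambda_l}G(y_1)$ belongs to $\mathcal H_l$. Use this once for $G$. In each later layer, use it for the truncation of $y/A'$ to $[-1,1]$, where $A'$ is the current amplitude. Since each class is convex and contains zero, we obtain
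$$f\in\mathcal N_{l-1}\quad\Longrightarrow\quad2^{-L}W^{-\lambda_l\cdots\lambda_L}G(f)\in\mathcal N_L.\tag{6}$$

Under (E), put $c_r=e^{-br}/(2r)$. Every law of curves $c_r\sum_{j\le r}x_je_j$ with $x\in[0,1]^r$ satisfies Assumption 1.

### D.1 Proof of Theorem 4(i)

Let $\varrho_s(x)=e^{-\pi\|x\|^2/s^2}$, extended to countable sets by summation. Let $\mathcal D_R$ be the law on $\Lambda$ proportional to $\varrho_R$, and let $\Lambda^*$ be the dual lattice. Write $\mathfrak s_m=\mathfrak s_m(\Lambda)$, and recall that $\mathfrak s_m\mathfrak s_1(\Lambda^*)\ge1$. We use four published facts. The samplers in (a) and (b) have total variation error $2^{-\Omega(m)}$.

(a) For $R>2^{2m}\mathfrak s_m$, $\mathcal D_R$ can be sampled in polynomial time (Regev, 2009, Lemma 3.2).

(b) Let $D<\mathfrak s_1(\Lambda^*)/2$. Given an oracle returning the closest point of $\Lambda^*$ to any point within distance $D$, a polynomial-time quantum algorithm samples $\mathcal D_{\sqrt m/(\sqrt2D)}$ (Regev, 2009, Lemma 3.14 and its proof).

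(c) If $s\ge\sqrt m/\mathfrak s_1(\Lambda^*)$, then $\varrho_{1/s}(\Lambda^*\setminus\{0\})\le2^{-m}$ (Micciancio and Regev, 2007, Lemma 3.2).

(d) If $R\ge\sqrt{2m}\,\mathfrak s_m$, then with probability $1-o(1)$, $m^2$ draws from $\mathcal D_R$ contain $m$ linearly independent vectors of length at most $R\sqrt m$ (Regev, 2009, Lemma 2.5 and Corollary 3.16).

*The models.* Let $X=c_0\sum_{j\ge1}j^{-\alpha-1/2}\zeta_je_j$, where the $\zeta_j$ are independent with density $e^{-\pi x^2}$. Assumption 1(P) holds for small $c_0$. Write $\zeta=(\zeta_1,\dots,\zeta_m)$. By (6), the regression functions
$$A\omega\cos(2\pi\langle\theta,\zeta\rangle-\varphi),\qquad\|\theta\|\le2\sqrt m,\quad\tfrac12\le\omega\le1,\quad\varphi\in\{0,\pi/2\},\tag{7}$$
lie in $\mathcal N_L$ for $A=cm^{-\lambda(\alpha+1)}$.

Put $n=2^{\lfloor\delta'm\rfloor}$ for a small constant $\delta'$. Suppose the risk over (7) is at most $\epsilon_0A^2$ for all large $m$, where $\epsilon_0$ is a small absolute constant. We contradict Assumption 3, which proves (i).

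*Step 1: producing training data.* Suppose we have draws from $\mathcal D_R$ with $R\ge40m\mathfrak s_m$. Set $D=2\sqrt m/R<\mathfrak s_1(\Lambda^*)/2$. We are given $y=u+w$ with $u\in\Lambda^*$ and $\|w\|\le D$, and want to find $u$. Let
$$s=R/(10\sqrt m),\qquad R'=(R^2+s^2)^{1/2},\qquad s'=Rs/R'.$$
Draw $v\sim\mathcal D_R$ and an independent $\xi$ with density $s^{-m}\varrho_s$. Put $\zeta=(v+\xi)/R'$, and draw $Y$ with mean $A\cos(2\pi\langle v,y\rangle-\varphi)$.

Since $\langle v,u\rangle\in\mathbb Z$, we may replace $y$ by $w$ in this mean. Completing the square and applying Poisson summation, the density of $\zeta$ weighted by $e^{2\pi\mathrm i\langle v,w\rangle}$ is
$$\frac{\varrho_1(\zeta)}{\varrho_{1/R}(\Lambda^*)}\sum_{u'\in\Lambda^*}\varrho_{1/s'}(w+u')\exp\{2\pi\mathrm i(R^2/R')\langle w+u',\zeta\rangle\}.$$
The summand for $u'=0$ is $\omega e^{2\pi\mathrm i\langle\theta,\zeta\rangle}$, where $\theta=R^2w/R'$ and $\omega=\varrho_{1/s'}(w)$. These satisfy $\|\theta\|\le2\sqrt m$ and $\omega\ge e^{-\pi/25}$.

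For $u'\ne0$ we have $\|w+u'\|\ge\|u'\|/2$, and $s'/2\ge\sqrt m\,\mathfrak s_m$. By (c), the other summands total at most $2^{-m}$ in modulus, and the denominator lies in $[1,1+2^{-m}]$. Taking $w=0$ gives the marginal density of $\zeta$. Thus $(\zeta,Y)$ is within total variation $C2^{-m}$ of model (7).

From $\zeta$ we simulate $O$ by drawing the remaining coefficients up to index $n^3$. The omitted tail changes the law of $O(n)$ noisy records by Kullback–Leibler divergence $O(nNn^{-6\alpha})=o(1)$.

*Step 2: locating $\theta$.* Train the estimator once for each value of $\varphi$. Let $F(\zeta)$ be $\hat\mu_0(O)+\mathrm i\hat\mu_{\pi/2}(O)$ normalized to modulus one, with value $1$ if it vanishes. Here $O$ is simulated afresh from $\zeta$. By Markov's inequality, with probability at least $0.9-o(1)$ over training,
$$E|F(\zeta)-e^{2\pi\mathrm i\langle\theta,\zeta\rangle}|^2\le C\epsilon_0$$
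for $\zeta$ with density $\varrho_1$.

Let $\mathbf 1_j$ be the $j$th coordinate vector. For $|\tau|\le1$, the likelihood ratio of $\zeta+\tau\mathbf 1_j$ to $\zeta$ has second moment at most $e^{2\pi}$. By Cauchy–Schwarz,
$$\big|EF(\zeta+\tau\mathbf 1_j)\overline{F(\zeta)}-e^{2\pi\mathrm i\tau\theta_j}\big|\le C\sqrt{\epsilon_0}\le1/8 .$$
Averages of $m$ draws therefore estimate $e^{2\pi\mathrm i\tau\theta_j}$ within $1/4$, simultaneously for all $j\le m$ and $\tau=1,2^{-1},\dots,2^{-m}$, with probability $1-o(1)$.

Choose $\hat\theta_j\in[-3\sqrt m,3\sqrt m]$, a multiple of $1/100$, such that every $e^{2\pi\mathrm i\tau\hat\theta_j}$ is within $1/2$ of its estimate. The grid point nearest $\theta_j$ qualifies. If $|\hat\theta_j-\theta_j|>1/4$, then $\tau|\hat\theta_j-\theta_j|\in(1/4,1/2]$ for some listed $\tau$. The two exponentials would then differ by at least $\sqrt2>3/4$, which is impossible.

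Hence $\|\hat\theta-\theta\|_\infty\le1/4$ with probability at least $0.8$. Coordinatewise medians of independent repetitions make the failure probability exponentially small in the number of repetitions.

*Step 3: decoding.* The vector $\hat w=R'\hat\theta/R^2$ satisfies $\|\hat w-w\|\le D/2$. So $2(y-\hat w)$ is within $D$ of $2u$. After $I$ such steps, we know $u$ within $2^{-I}D$. For polynomial $I$, rounding its coordinates in the dual basis recovers $u$.

The oracle inputs in (b) have polynomial bit length. With polynomially many repetitions, a union bound shows that one choice of samples and coins is correct on all valid inputs, with probability at least $1-2^{-m}$. Fixing that choice gives a deterministic oracle built from $n\,\mathrm{poly}(m)$ draws of $\mathcal D_R$. By (b), we can now produce equally many draws of $\mathcal D_{R/(2\sqrt2)}$.

*Step 4: iteration.* Start with (a), taking $R$ to be $2^{2m+1}$ times the length of the longest basis vector. Repeat Steps 1–3 until $R<1$, with a time cap on each stage. There are polynomially many stages.

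The first width below $40m\mathfrak s_m$ is at least $14m\mathfrak s_m$, and it is still sampled correctly. By (d), choosing shortest independent vectors greedily among all lattice vectors produced gives length at most $40m^{3/2}\mathfrak s_m$. The accumulated sampling error is $n\,\mathrm{poly}(m)2^{-\Omega(m)}$, and the time is $n^{C(\kappa+1)}\mathrm{poly}(m)$. For small $\delta'$, this contradicts Assumption 3. ∎

### D.2 Proof of Theorem 4(ii) and (iii)

Both parts use the same test. Suppose $E\mu^2\ge A^2/10$, the risk is at most $A^2/1000$, and $nA^4\to\infty$. Given the training sample,
$$2EY\hat\mu\ge E\mu^2-E(\hat\mu-\mu)^2 .$$
By Markov's inequality, $EY\hat\mu\ge0.045A^2$ with probability at least $0.9$. If instead $Y$ is an independent fair sign, this correlation is zero. Comparing its average over $n$ new observations with $A^2/50$ distinguishes the two cases with advantage $0.9-o(1)$.

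*Part (ii).* Let $q\in[m^2,2m^2]$ be prime. A learning-with-errors sample is $(a,\langle a,s\rangle+\xi\bmod q)$. Here $a$ and the secret $s$ are uniform in $\mathbb Z_q^m$, and $\xi$ is a rounded centered normal variable with variance parameter $q^2/(2\pi m^2)$.

Suppose an algorithm distinguishes polynomially many such samples from uniform ones with constant advantage. By Regev (2009, Theorem 1.1 and Section 4), polynomially many calls to it solve the problem in Assumption 3 quantumly, with approximation factor $\tilde O(m^2)$. It thus suffices to build such a distinguisher that runs in time $n^{C(\kappa+1)}$, where $n=2^{\lfloor\delta'm\rfloor}$.

Take $M=\lceil(m+1)\log_2q\rceil+2m$ samples. Form $2n$ independent, uniformly random subset sums $(a,z)$ of them. The noise in a subset sum takes at most $q$ values modulo $q$. The leftover hash lemma with side information (Dodis et al., 2008, Lemma 2.4) then shows that, given the original samples, $a$ is uniform and independent of that noise. The expected total variation error per sum is at most $(q^{m+1}2^{-M})^{1/2}\le2^{-m}$. If the original samples are uniform, $(a,z)$ is uniform up to the same error.

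Draw $Y$ with mean $A\cos(2\pi z/q)$. Up to these errors, $Y$ is an independent fair sign in the uniform case. In the other case,
$$E(Y\mid a)=A\operatorname{Re}\{\omega e^{2\pi\mathrm i\langle a,s\rangle/q}\},$$
where $\omega$ is the conditional characteristic function of the subset-sum noise at $2\pi/q$. We have $E|\omega-1|\lesssim\sqrt M/m\to0$. So with probability $1-o(1)$, this regression has mean square at least $A^2/10$.

It remains to encode $a$ as a curve. Let $r=\lceil\sqrt{m\log m}\rceil$, $h=\lceil m/r\rceil$ and $Q=8mq^2$. Arrange $a$ and $s$ as $r\times h$ arrays with entries in $\{0,\dots,q-1\}$, padding with zeros. Put
$$x_j=\sum_{i=1}^ha_{ji}Q^{-i}\in[0,1],\qquad w_j=\frac1q\sum_{i=1}^hs_{ji}Q^i,\qquad X=c_r\sum_{j\le r}x_je_j .$$
In $\langle w,x\rangle$, the terms with positive powers of $Q$ are integers. The diagonal terms sum to $\langle a,s\rangle/q$. The remaining terms are nonnegative and total at most $2mq/Q=1/(4q)$.

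Let $G$ be the one-periodic function equal to $\operatorname{Re}(\omega e^{2\pi\mathrm ij/q})$ on each interval $[j/q,j/q+1/(4q)]$, and linear in between. It is $3q$-Lipschitz, and $E(Y\mid X)=AG(\langle w,x\rangle)$. Since
$$\log(q\|w\|/c_r)\lesssim r+h\log Q\lesssim\sqrt{m\log m},$$
(6) places this regression in $\mathcal N_L$ for $A=\exp(-C\sqrt{m\log m})$. If the risk were at most $A^2/1000$ for all large $m$, the test would contradict Assumption 3 for small $\delta'$.

*Part (iii).* Map a sample in Assumption 4 to the curve $X=c_k\sum_{j\le k}(i_j/M)e_j$. Let $G:\mathbb R\to[0,1]$ be the piecewise linear function with $G(c_ki/M)=s_i$, constant outside these nodes. Its Lipschitz constant is at most $M/c_k$. Hence
$$f(x)=\frac{A_1}k\sum_{j\le k}G(\langle e_j,x\rangle)\in\mathcal N_1\quad\text{for }A_1=e^{-Ck}.$$
Apply (6) with $l=2$ to $y\mapsto\cos(\pi ky/A_1)$. This realizes $A(-1)^{s_{i_1}+\dots+s_{i_k}}$ in $\mathcal N_L$, with $A=e^{-C'k}$.

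Given the observed bit $z$, draw $Y$ with mean $A(-1)^z$. The regression function is half the function just constructed, so its mean square is $A^2/4$. For uniform bits, $Y$ is an independent fair sign. Take $n=2^{\lfloor\delta'k^2\rfloor}$ with $\delta'$ small. Risk at most $A^2/1000$ for all large $k$ would contradict Assumption 4. ∎

### D.3 Proof of Proposition 2

(i) Let $X=\pm N^{-1/2}e_1$ with equal probabilities. By (6), $\mu(X)=\pm2^{-L}N^{-\lambda/2}$ is admissible. The two conditional laws of $O$ have Kullback–Leibler divergence $2/\sigma^2$. So even when the model is known, every rule mistakes the sign with probability bounded away from zero.

(ii) Let $q=3^k$, let $a$ be uniform on $\mathbb Z_q^k$, and put $X=c_k\sum_{j\le k}(a_j/q)e_j$. By (6), the functions $\mu_s=A\cos(2\pi\langle s,a\rangle/q)$ are admissible with $A=e^{-Ck}$. For nonzero $s$ modulo sign, they form $(q^k-1)/2$ orthogonal functions with pairwise $L_2$ distance $A$.

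Let $E_0$ denote expectation when $Y$ is an independent fair sign. For a query $h$,
$$E_sh-E_0h=E(\mu_sh^\circ),\qquad h^\circ=\tfrac12E\{h(O,1)-h(O,-1)\mid a\}.$$
By Bessel's inequality, this exceeds $n^{-\kappa}$ in modulus for at most $n^{2\kappa}$ values of $s$.

Let the oracle answer $E_0h$ whenever that is permitted. For fixed coins, all but $n^{3\kappa}$ values of $s$ then lead to the same output. Its conditional mean given $a$ is at distance less than $A/2$ from at most one $\mu_s$. Take $k=\lceil C\sqrt{\log n}\rceil$, so that $(q^k-1)/2\ge2(n^{3\kappa}+1)$. Averaging over $s$ and the coins gives risk at least $A^2/8$. ∎
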